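# No Algorithm Replaces Pre-Training: A Square-Root Law for Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained initialization removes much of the accuracy that federated learning (FL) loses to data heterogeneity. Existing explanations analyze FedAvg, so they leave open whether a better algorithm could do as well from scratch. We prove that in general none can. We give image tasks that a two-layer convolutional neural network (CNN) with $O(d)$ weights classifies perfectly. With IID clients, one round of noisy FedAvg learns them from random initialization. With arbitrary clients, plain FedAvg learns them in a constant number of rounds from a pre-trained model that starts at chance accuracy. With label-skewed clients and no pre-training, every algorithm has test error $1/2-o(1)$ unless it communicates $e^{\Omega(d)}$ bits, whatever predictor it outputs.

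This separation is one case of a general law. Suppose pre-training leaves $M$ candidate classifiers. Learning to constant error then takes $\log_2 M+O(1)$ bits with two IID clients, and $\widetilde\Theta(\sqrt M)$ bits with two heterogeneous clients, in the worst case. The upper bound holds for every hypothesis class and every realizable data split.

## 1 Introduction

In Federated Learning (McMahan et al., 2017), clients train one model while keeping their data local. Accuracy suffers when their data distributions differ, and many modifications of Federated Averaging (`FedAvg`) aim to repair this (Karimireddy et al., 2020; Acar et al., 2021).

Chen et al. (2023) and Nguyen et al. (2023) found that a pre-trained initialization closes much of the gap without changing the algorithm. Jhunjhunwala et al. (2025) explain this for a two-layer CNN. They bound the test error of `FedAvg` in terms of the number of filters that are misaligned with the signal at initialization. That bound is an upper bound for one algorithm. Moreover, about half the filters are aligned at a random initialization, so pre-training improves its exponent by only a constant factor. The basic question therefore remains open:

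<p align="center"><i>Does pre-training compensate for a weakness of FedAvg, or does it remove an obstacle that every federated algorithm faces?</i></p>

We show that the obstacle is real, and we determine its worst-case size. It is the cost of discovering which feature carries the label. A client with positive examples only sees many patterns that occur in all of its images. It cannot tell which of them is absent from the negatives.

| | From scratch | Pre-trained |
|---|---|---|
| IID clients | 1 round (Theorem 3) | $O(1)$ rounds (Theorem 4) |
| Label-skewed clients | $e^{\Omega(d)}$ bits, for every algorithm (Theorem 1) | $O(1)$ rounds (Theorem 4) |

*Table 1: Cost of reaching a small constant test error on one family of tasks. The CNN has $O(d)$ weights, and a round costs $O(d\log d)$ bits per client.*

**Our contributions.**

1. We prove a test error lower bound for all federated algorithms (Theorem 1). On images with $N$ patches, $o(\sqrt N)$ bits of communication give error $1/2-o(1)$, although a CNN with $O(\log N)$ weights is perfect. Local data, local computation, the number of rounds and the form of the output are unrestricted.
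2. We prove that no task is much harder (Theorem 2). Any class of $N$ classifiers can be learned from a constant number of arbitrarily heterogeneous clients with $\widetilde O(\sqrt N)$ bits, however large the examples are.
3. We show that the hard tasks become easy for `FedAvg` if either the clients are IID or the filters are pre-trained (Theorems 3 and 4).
4. We determine what pre-training is worth (Corollary 1). Each bit of information about the target saves one bit of communication with IID clients. With heterogeneous clients it saves a factor of $\sqrt2$, up to logarithmic factors overall.

**Related Work.** Huang et al. (2024), Bao et al. (2024) and Jhunjhunwala et al. (2025) study `FedAvg` on two-layer CNNs with signal and noise patches. Yu et al. (2022) argue empirically that nonconvexity is the main difficulty in non-IID FL. None of these works gives a lower bound for general algorithms.

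Balcan et al. (2012), Daumé et al. (2012) and Kane et al. (2019) study the communication cost of distributed classification. Their general upper bounds transmit examples, so the cost in bits grows with the size of an example. Balcan et al. also show, for parities, that a lower bound can disappear when the output may lie outside the hypothesis class. This is why we allow arbitrary outputs. Arjevani and Shamir (2015) and Dagan et al. (2019) prove lower bounds for finding the parameters of convex or linear models. The lower bounds of Shamir (2014) and Braverman et al. (2016) require each machine to have few samples. To our knowledge, neither side of the square-root law was known.

Our proofs reuse several ideas. Lemma 2 adapts the argument of Bar-Yossef et al. (2004) for the gap-$\ell_\infty$ problem. Lemma 1 uses tensorization of strong data processing inequalities (see Raginsky, 2016). Theorem 2 combines filtering from robust statistics (Dong et al., 2019; Jambulapati et al., 2020; Diakonikolas et al., 2022), mean matching (Huang et al., 2006), regularized subsampling (Bach, 2013) and sign sketches (Charikar et al., 2002). Theorem 4 uses a perceptron-style comparison, as does the convergence proof of Jhunjhunwala et al. (2025).

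## 2 Problem Setup

We write $[n]=\{1,\dots,n\}$. The notation $\widetilde O,\widetilde\Theta$ hides polylogarithmic factors.

**Data-Generation Model.** Fix a public dictionary of unit vectors $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^d$, no two parallel, and an integer $q\ge2$. Define the frequencies
$$p_u=\sin^2\frac{\pi u}{2q},\qquad u\in\{0,\dots,q\}.$$
The label $y\in\{\pm1\}$ is uniform. The image is $\mathbf x=[s_1\mathbf v_1,\dots,s_N\mathbf v_N]$, and $\mathbf x(i)$ denotes its $i$-th patch. Given $y$, the signs $s_i$ are independent, with $\mathbb P(s_i=+1\mid y)=p_{a_i^y}$. The *levels* $a_i^+,a_i^-\in\{0,\dots,q\}$ are of two kinds.

1. One index $i^*$ has $(a^+_{i^*},a^-_{i^*})\in\{(q,0),(0,q)\}$. Its patch always equals $y\boldsymbol\mu$, where $\boldsymbol\mu=\pm\mathbf v_{i^*}$ is the *signal*.
2. Every other index has $|a_i^+-a_i^-|\le1$. Its patch is *background*, and its law changes by only $O(1/q)$ between the classes.

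We call such a distribution $\mathcal D$ a *patch task*. It has *random backgrounds* if, independently for each background index $i$, a base level $b_i$ is uniform on $\{0,\dots,q-1\}$ and then $a_i^+,a_i^-$ are independent and uniform on $\{b_i,b_i+1\}$.

**Measure of Data Heterogeneity.** Client $k\in[K]$ has a distribution $\mathcal D_k$, and $\mathcal D=\frac1K\sum_k\mathcal D_k$. In the *IID split*, $\mathcal D_k=\mathcal D$ for all $k$. In the *label-skew split*, $K$ is even, half the clients hold $\mathcal D(\cdot\mid y=+1)$, and the others hold $\mathcal D(\cdot\mid y=-1)$. These have $h=1/2$ and $h=0$ in the notation of Jhunjhunwala et al. (2025).

**Two-Layer CNN.** With $\sigma(z)=\max(z,0)$, the network is $f=F_{+1}-F_{-1}$, where
$$F_j(\mathbf W,\mathbf x)=\sum_{r=1}^m\sum_{i=1}^N\sigma\big(\langle\mathbf w_{j,r},\mathbf x(i)\rangle-\tfrac34\big).$$
Up to scaling, this is the architecture of Jhunjhunwala et al. (2025) with $N$ patches and a fixed bias. A filter *fires* on a patch if their inner product exceeds $3/4$.

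**FL Training and Test Objectives.** The local objective is the hinge loss
$$L_k(\mathbf W)=\mathbb E_{\mathcal D_k}\max\{0,\gamma-yf(\mathbf W,\mathbf x)\},\qquad\gamma=3/20.$$
An example is *misfit* if $yf<\gamma$. Derivatives at kinks are taken to be zero. The test error of a predictor $\varphi$ is $L^{0-1}_{\mathcal D}(\varphi)=\mathbb P_{\mathcal D}(\varphi(\mathbf x)\ne y)$. For the CNN, $yf\le0$ counts as an error.

**The FedAvg Algorithm.** In round $t$, each client starts from $\mathbf W^{(t)}$, takes $\tau$ gradient steps of size $\eta$ on $L_k$, and uploads the result. The average of the uploads is $\mathbf W^{(t+1)}$.

**General Federated Algorithms.** Each client knows its own distribution exactly and has unlimited computation. Clients write messages on a public board, and all parties share a random string. The board and the public information determine who speaks next and for how many bits. A *$B$-bit algorithm* writes at most $B$ bits in total on every input. The server then outputs any predictor determined by the board and the public information. Server broadcasts are free.

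Pre-training is modeled by a further public random variable $Z$, such as the initial weights or an entire upstream dataset. It may depend on the target classifier, but not otherwise on the clients' distributions.

## 3 Main Results

We first state the lower bound and the matching upper bound. We then analyze `FedAvg`, and finally quantify the effect of pre-training. Proofs are in the appendix.

### 3.1 A Test Error Lower Bound for Every Algorithm

**Definition 1.** Pre-training *leaves $M$ candidates* if $\mathbb E\max_i\mathbb P(i^*=i\mid Z)\le1/M$.

If $i^*$ is uniform, then a random initialization leaves $M=N$ candidates.

**Theorem 1 (Test Error Lower Bound).** *Let $(\boldsymbol\mu,Z)$ have any joint law that leaves $M\ge1$ candidates. Let $q=\max\{2,\lceil M^{1/4}\rceil\}$, and draw random backgrounds independently of $(\boldsymbol\mu,Z)$. Under the label-skew split, the output $\varphi$ of every $B$-bit algorithm satisfies*
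$$\mathbb E\,L^{0-1}_{\mathcal D}(\varphi)\ \ge\ \frac12-13\sqrt{\frac{B+2}{\sqrt M}}.$$

The bound also holds with finite local datasets, since a client that knows its distribution can sample from it.

Hiding the signal is not enough to prove this, because an unrestricted predictor could classify from the backgrounds. We must block both routes. Fix $Z$ and the randomness of the algorithm. Let $e_{\boldsymbol\mu}$ be its test error with signal $\boldsymbol\mu$, averaged over backgrounds. Let $e_0$ be the same quantity in the *null experiment*, where all $N$ indices are random backgrounds.

**Lemma 1 (Backgrounds Are Expensive to Use).** $e_0\ge\frac12-1.4\sqrt B/q$.

**Lemma 2 (The Signal Is Expensive to Detect).** *There are $I_1,\dots,I_N\ge0$ with $\sum_iI_i\le(B+2)\ln2$ such that $|e_{\pm\mathbf v_i}-e_0|\le6.9\,q\sqrt{I_i}$ for all $i$.*

Thus using the backgrounds takes about $q^2$ bits or more, and finding the signal takes about $M/q^2$ bits or more. The two costs meet at $\sqrt M$.

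**Balanced labels are not a cure.** Let every client replace $(\mathbf x,y)$ by $(-\mathbf x,-y)$ with probability $1/2$. The signal patch is still $y\boldsymbol\mu$, and each client now has balanced labels. The new error of $\varphi$ is the average of the old errors of $\varphi$ and of $\mathbf x\mapsto-\varphi(-\mathbf x)$. So the bound of Theorem 1 also holds when clients differ only in their backgrounds.

### 3.2 A Matching Guarantee for Every Hypothesis Class

**Theorem 2 (Square-Root Upper Bound).** *Let $\mathcal H$ be any class of $N$ binary classifiers on any domain, and let $\epsilon\in(0,1)$. There is an algorithm that uses*
$$O\!\left(\frac{K^3\sqrt N}{\epsilon}\log^5\frac{2KN}{\epsilon}\right)\text{ bits}\quad\text{and}\quad O\!\left(\log^3\frac{2KN}{\epsilon}\right)\text{ rounds}$$
*and has expected test error at most $\epsilon$ whenever some member of $\mathcal H$ has zero error on all of $\mathcal D_1,\dots,\mathcal D_K$.*

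No independence or similarity assumption is made. The theorem also applies to empirical distributions. For each shared random string there are at most $2^B$ possible outputs, so the usual finite-class generalization bounds then apply.

The algorithm treats each hypothesis as a binary feature and samples about $\sqrt N$ features. A holder of positives and a holder of negatives build a few slabs in these coordinates, each containing nearly all the positives. If few negatives lie in all the slabs, their intersection is a good classifier. Otherwise the two classes can be reweighted so that their means nearly agree on the sampled features. We show that the means then nearly agree on most of the $N$ features. They still differ by a constant on the target, so a short sketch finds it.

### 3.3 Filter Alignment and FedAvg

**Condition 1.** The integer $m\ge2$ is even, and $|\langle\mathbf v_i,\mathbf v_{i'}\rangle|\le1/(8\sqrt m)$ for all $i\ne i'$.

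By Hoeffding's inequality, normalized random sign vectors satisfy this with positive probability once $d>256\,m\ln N$. For constant $m$ we may therefore take $N=e^{\Omega(d)}$.

**Definition 2.** A filter $\mathbf w$ is *aligned* with a patch $\mathbf p\in\{\pm\mathbf v_i\}$ if $\|\mathbf w\|\le1$ and $\langle\mathbf w,\mathbf p\rangle\ge9/10$.

To train from scratch we use one filter $\mathbf w_j$ per class and *noisy local SGD*. At each step the client draws a fresh example. If it is misfit, the client updates
$$\mathbf w_j\leftarrow\mathrm{Proj}\big(\mathbf w_j+\eta\,y\nabla_{\mathbf w_j}f+\boldsymbol\zeta_j\big),\qquad j=\pm1.$$
Here the $\boldsymbol\zeta_j\sim\mathcal N(0,\mathbf I/d)$ are independent, and $\mathrm{Proj}$ is projection onto the unit ball.

**Theorem 3 (IID Clients, from Scratch).** *Assume Condition 1, and consider any patch task with the IID split. Start from any filters in the unit ball, with $\eta\le1$ and $\tau\ge2q^4e^{16d}\ln(K/\delta)$. With probability at least $1-\delta$, one round of `FedAvg` with noisy local SGD aligns each $\mathbf w_j$ with $j\boldsymbol\mu$ and gives zero test error. The error stays zero if uploads are rounded to Euclidean accuracy $1/20$.*

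For $d=O(\log N)$ and $q$ as in Theorem 1, this is $\mathrm{poly}(N)$ local steps. The noise performs a search, and IID clients can search without communicating. Polynomially many steps are unavoidable. Label-skewed clients can simulate each step of a finite-precision gradient method with model-sized messages, so Theorem 1 bounds the number of steps from below.

We now define the pre-trained model. Let $\mathcal I\subseteq[N]$ be a set of $m/2$ indices that contains $i^*$. Let $\mathbf p_1,\dots,\mathbf p_m$ list the patches $\pm\mathbf v_i$, $i\in\mathcal I$. Train centrally on $m/2$ upstream patch tasks with signals $\mathbf v_i$, $i\in\mathcal I$. By Theorem 3 with $K=1$, this produces filters $\mathbf u_r$ aligned with $\mathbf p_r$, with high probability. Set
$$\mathbf w^{(0)}_{+1,r}=\mathbf w^{(0)}_{-1,r}=\mathbf u_r.\tag{1}$$
This network outputs zero on every input. It does not encode which upstream patch matters downstream, or which label that patch indicates.

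**Theorem 4 (Arbitrary Clients, Pre-Trained).** *Assume Condition 1, and consider any patch task with any split. Initialize by (1), with each $\mathbf u_r$ aligned with $\mathbf p_r$. For every $\eta\le1/(10m)$ and all $K,\tau,T\ge1$, plain `FedAvg` satisfies*
$$\frac1T\sum_{t=0}^{T-1}L^{0-1}_{\mathcal D}(\mathbf W^{(t)})\le\frac{2m}{\eta T},$$
*even if uploads are rounded to Euclidean accuracy $1/(100T)$.*

With $\eta=1/(10m)$, a uniformly chosen iterate among the first $\lceil20m^2/\epsilon\rceil$ has expected error at most $\epsilon$. This count does not depend on $N$, on $\tau$, or on the heterogeneity. Taking $m$ constant and $d=\Theta(\log N)$ in Theorems 1, 3 and 4 gives Table 1.

### 3.4 Impact of Pre-Training on Federated Learning

Let $K=2$, let $N$ be a power of two, and let $S\in\{0,\dots,\log_2N\}$. Define $B_{\rm het}(N,S)$ as the least $B$ with the following property. For every class of $N$ classifiers, there are a pre-training map from the class to $\{0,1\}^S$ and a $B$-bit algorithm. Given the $S$ bits assigned to the target, the algorithm has expected error at most $1/4$ on every pair $\mathcal D_1,\mathcal D_2$ labeled by that target. Define $B_{\rm iid}(N,S)$ in the same way, restricted to $\mathcal D_1=\mathcal D_2$.

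**Corollary 1 (The Value of Pre-Training).** *With $M=N/2^S$,*
$$\log_2M-2\le B_{\rm iid}(N,S)\le\log_2M,$$
$$\frac{\sqrt M}{2704}-2\le B_{\rm het}(N,S)\le O\big(\sqrt M\log^5(2M)\big).$$

The same pre-training therefore gives an additive saving with IID clients and a multiplicative saving with heterogeneous clients. This is an algorithm-independent reason why pre-training can matter far more in non-IID FL.

## 4 Conclusion and Future Work

Heterogeneity can make feature discovery exponentially more expensive for every federated algorithm, and pre-training removes this cost. For finite classes, the worst-case cost is the square root of the number of remaining candidates, up to logarithmic factors.

The results have limits. The hard tasks are constructed, and we report no experiments on natural data. Their images are much larger than the network. This is necessary for such a separation, since $O(\log N)$ raw examples suffice to learn a class of size $N$ to constant error. Theorem 3 relies on injected noise. Theorem 2 assumes realizability, and we have not optimized its dependence on $K$ and $\epsilon$. Natural next steps are the agnostic case and a tight law that also accounts for the size of an example.

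## A Theory Notation and Preliminaries

Information is measured in nats. For laws $T,T'$ on a finite set, the Hellinger distance is $d_H(T,T')=\|\sqrt T-\sqrt{T'}\|_2$. We use the following standard facts.

**(F1)** $\mathrm{TV}\le d_H\le\sqrt{\mathrm{KL}}$, $\ \mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and $\mathrm{KL}\le\chi^2$.

**(F2)** If $\boldsymbol\zeta$ is a uniform sign vector, then $\mathbb P(\langle\boldsymbol\zeta,\mathbf c\rangle^2\ge\|\mathbf c\|^2/2)\ge1/12$ for every $\mathbf c$. This is the Paley–Zygmund inequality, using $\mathbb E\langle\boldsymbol\zeta,\mathbf c\rangle^4\le3\|\mathbf c\|^4$.

**(F3)** (Matrix Chernoff; Tropp, 2012.) Let $Y_1,\dots,Y_t$ be independent $n\times n$ positive semidefinite matrices with $\mathbb EY_s=\mathbf I$ and $\|Y_s\|\le R$. Then $\frac1t\sum_sY_s\succeq\frac12\mathbf I$, except with probability at most $ne^{-t/(8R)}$.

## B Proof of Theorem 1

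Merge the positive clients into one party, Alice, with input $a^+$. Merge the negative clients into Bob, with input $a^-$. Fix $Z$ and all randomness of the algorithm. The board $\Pi$ then has entropy at most $B\ln2$ and determines the predictor $\varphi_\Pi$. Let $\mathbf x^+,\mathbf x^-$ be independent fresh test images from the two classes.

### B.1 Proof of Lemma 1

Work in the null experiment and condition on $b=(b_i)$. Fix a class $y$. Write $a_i=a_i^y$, and let $s_i$ be the signs of $\mathbf x^y$. The pairs $(a_i,s_i)$ are independent across $i$.

*One coordinate.* Put $\alpha=\pi b_i/(2q)$ and $\alpha'=\alpha+\pi/(2q)$. Let $\bar p$ be the mean of $\sin^2\alpha$ and $\sin^2\alpha'$, and let $\Delta$ be their difference. Then
$$\Delta=\sin(\alpha+\alpha')\sin\frac{\pi}{2q}.$$
By Cauchy–Schwarz,
$$\sin^2(\alpha+\alpha')\le(\sin^2\alpha+\sin^2\alpha')(\cos^2\alpha'+\cos^2\alpha)=4\bar p(1-\bar p).$$

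Let $U$ be any variable that is independent of $s_i$ given $a_i$. Write $\mathbb P(a_i=b_i+1\mid U)=(1+\beta)/2$. Then $\mathbb P(s_i=1\mid U)=\bar p+\beta\Delta/2$. The $\chi^2$ bound in (F1) gives
$$I(s_i;U)\le\frac{\Delta^2\,\mathbb E\beta^2}{4\bar p(1-\bar p)}\le\frac{\pi^2}{4q^2}\mathbb E\beta^2.$$
Pinsker's inequality gives $I(a_i;U)\ge\mathbb E\beta^2/2$. Hence
$$I(s_i;U)\le\frac{\pi^2}{2q^2}I(a_i;U).\tag{2}$$

*All coordinates.* Apply (2) with $U=(\Pi,s_{<i})$, and then apply data processing:
$$I(s;\Pi)=\sum_iI(s_i;\Pi,s_{<i})\le\frac{\pi^2}{2q^2}\sum_iI(a_i;\Pi,a_{<i})=\frac{\pi^2}{2q^2}I(a;\Pi)\le\frac{\pi^2B\ln2}{2q^2}.$$
By (F1), the law of $(\Pi,\mathbf x^y)$ is within total variation $1.4\sqrt B/q$ of the product of its marginals. Given $b$, the marginal law of $\mathbf x^y$ is the same for both classes. Under the product law, the two class errors therefore sum to one. Averaging over $y$ and $b$ proves the lemma. ∎

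### B.2 Proof of Lemma 2

Extend the algorithm by two bits. Alice privately draws $\mathbf x^+$ and posts $\varphi_\Pi(\mathbf x^+)$. Bob does the same with $\mathbf x^-$. Call the extended board $\Pi'$. In every experiment, the expected test error is the expectation of
$$\tfrac12\mathbf 1\{\varphi_\Pi(\mathbf x^+)\ne1\}+\tfrac12\mathbf 1\{\varphi_\Pi(\mathbf x^-)\ne-1\},$$
which is a $[0,1]$-valued function of $\Pi'$. So it suffices to bound total variation distances between laws of $\Pi'$.

In the null experiment, let $I_i=I(a_i^+,a_i^-;\Pi'\mid b)$. The pairs of levels are independent given $b$. Hence $\sum_iI_i\le H(\Pi')\le(B+2)\ln2$.

Fix $i$. Let $T_{u,v}$ be the law of $(b_{-i},\Pi')$ when $(a_i^+,a_i^-)=(u,v)$ and all other indices are random backgrounds. Let $\bar T_l$ be the average of the four laws with $u,v\in\{l,l+1\}$. The null law is $\frac1q\sum_l\bar T_l$. The laws with signal $\pm\mathbf v_i$ are $T_{q,0}$ and $T_{0,q}$. Moreover,
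$$I_i=\frac1q\sum_{l=0}^{q-1}J_l,\qquad J_l=\frac14\sum_{u,v\in\{l,l+1\}}\mathrm{KL}(T_{u,v}\,\|\,\bar T_l).$$
By (F1) and Cauchy–Schwarz,
$$d_H(T_{l,l},\bar T_l)+d_H(\bar T_l,T_{l+1,l+1})\le\sqrt{8J_l}.$$
So the path $T_{0,0},\bar T_0,T_{1,1},\dots,\bar T_{q-1},T_{q,q}$ has total Hellinger length at most $\rho:=q\sqrt{8I_i}$.

Given $b_{-i}$, Alice's remaining levels and private draws are independent of Bob's. A board occurs exactly when each party's messages are consistent with it. Therefore $T_{u,v}=\alpha_u\beta_v$ pointwise, for some nonnegative functions $\alpha_u,\beta_v$. By the AM–GM inequality,
$$\sqrt{T_{0,0}T_{q,0}}+\sqrt{T_{0,q}T_{q,q}}=\sqrt{\alpha_0\alpha_q}\,(\beta_0+\beta_q)\ge2\sqrt{T_{0,0}T_{q,q}}.$$
Summing over outcomes gives
$$d_H^2(T_{0,0},T_{q,0})+d_H^2(T_{0,q},T_{q,q})\le2d_H^2(T_{0,0},T_{q,q})\le2\rho^2.$$
Thus $T_{q,0}$ and $T_{0,q}$ are within Hellinger distance $(1+\sqrt2)\rho\le6.9\,q\sqrt{I_i}$ of every $\bar T_l$. The lemma follows from (F1) and convexity of total variation. ∎

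### B.3 Completing the Proof

Let $\pi_i=\mathbb P(i^*=i\mid Z)$. By Cauchy–Schwarz,
$$\sum_i\pi_i\sqrt{I_i}\le\sqrt{\max_i\pi_i\cdot(B+2)\ln2}.$$
Combine Lemmas 1 and 2. Then average over $Z$ and the algorithm's randomness, using Jensen's inequality:
$$\mathbb E\,L^{0-1}_{\mathcal D}\ge\frac12-\frac{1.4\sqrt B}{q}-6.9\,q\sqrt{\frac{(B+2)\ln2}{M}}.$$
Finally, $M^{1/4}\le q\le2M^{1/4}$ and $1.4+13.8\sqrt{\ln2}<13$. ∎

## C Proof of Theorem 2

Represent an example by the vector $x\in\{0,1\}^N$ that records which hypotheses label it positive. The main step is the following two-party statement.

**Proposition 1.** *Alice holds a law $P$ on $\{0,1\}^N$ and Bob holds a law $Q$. Some unknown coordinate $i^*$ equals $1$ almost surely under $P$ and $0$ almost surely under $Q$. Let $\varepsilon\in(0,1)$ and $L=\max\{16,\lceil\log_2(N/\varepsilon)\rceil\}$. With $O(L^5\sqrt N/\varepsilon)$ bits and $O(L^3)$ rounds, they can post a predictor whose expected error on each of $P$ (positive) and $Q$ (negative) is at most $4\varepsilon$.*

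Set
$$t=\lceil\sqrt N/\varepsilon\rceil\le2^L,\qquad n=300L^2,\qquad\Lambda=192n/\varepsilon,\qquad\Xi=5\Lambda/\varepsilon.$$
Use shared randomness to draw $i_1,\dots,i_t$ independently and uniformly from $[N]$. Define
$$\psi(x)=(4^L,x_{i_1},\dots,x_{i_t})\in\mathbb R^{t+1},\qquad C=\mathbf I+\mathbb E_P[\psi\psi^\top].$$
Then $\|\psi\|^2\le2\cdot16^L$. Alice knows $C$, but she never transmits it.

### C.1 First Stage: Filtering

We build public sets $\{0,1\}^N=\mathcal A_0\supseteq\mathcal A_1\supseteq\dots\supseteq\mathcal A_n$. Put
$$G_s=\mathbb E_Q[\mathbf 1_{\mathcal A_s}\psi\psi^\top],\qquad A_s=C^{-1/2}G_sC^{-1/2}.$$
Bob knows $G_s$. Step $s$ uses a fresh shared sign vector $\zeta\in\{\pm1\}^{t+1}$. The parties approximate
$$u=C^{-1/2}A_s^L\zeta=(C^{-1}G_s)^LC^{-1/2}\zeta$$
by $2L+1$ alternating matrix–vector products, posting each rounded result.

Every matrix applied has norm at most $2\cdot16^L$. So all intermediate norms, and the total amplification of any rounding error, are $2^{O(L^2)}$. With $O(L^2)$ bits per coordinate, the last posted vector $\hat u$ satisfies $|\langle\hat u-u,\psi(x)\rangle|\le1$ for all $x$.

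Alice then posts the integer $\theta=\lceil\mathbb E_P\langle\hat u,\psi\rangle^2\rceil$, and we set
$$\mathcal A_{s+1}=\mathcal A_s\cap\{x:\langle\hat u,\psi(x)\rangle^2\le n\theta/\varepsilon\}.$$
The whole stage costs $O(tL^5)$ bits and $O(L^3)$ rounds.

**Lemma 3.** *We always have $P(\mathcal A_n)\ge1-\varepsilon$. With probability at least $1-\varepsilon$, we also have $\|A_n\|\le2\Lambda$.*

*Proof.* By Markov's inequality, each step removes $P$-mass at most $\varepsilon/n$. This gives the first claim.

For the second claim, let $\Phi_s=\operatorname{tr}A_s^{2L+1}$. Condition on the history before step $s$, and write $A=A_s$ and $A'=A_{s+1}$. Then $0\preceq A'\preceq A$. If $e$ is a unit eigenvector of $A'$ with eigenvalue $\lambda$, Jensen's inequality gives $e^\top A^{2L}e\ge(e^\top Ae)^{2L}\ge\lambda^{2L}$. Multiplying by $\lambda$ and summing over an eigenbasis gives $\Phi_{s+1}\le\operatorname{tr}(A^{2L}A')$.

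Define $\omega(x)=\|A^LC^{-1/2}\psi(x)\|^2$. Then
$$\Phi_s=\mathbb E_Q[\mathbf 1_{\mathcal A_s}\omega],\qquad\Phi_{s+1}\le\mathbb E_Q[\mathbf 1_{\mathcal A_{s+1}}\omega].\tag{3}$$

Since $\mathbb E_P\langle u,\psi\rangle^2\le u^\top Cu=\|A^L\zeta\|^2$, we have $\theta\le2\|A^L\zeta\|^2+3$. Every $x\in\mathcal A_{s+1}$ therefore satisfies
$$\langle u,\psi(x)\rangle^2\le\frac{2n\theta}{\varepsilon}+2\le\frac n\varepsilon\big(4\|A^L\zeta\|^2+8\big).$$
Consequently, pointwise in $x$,
$$\mathbf 1_{\mathcal A_{s+1}}\,\omega\le\mathbf 1_{\mathcal A_s}\,\omega\,\mathbf 1\{\langle u,\psi\rangle^2<\omega/2\}+\frac{\Lambda}{24}\big(\|A^L\zeta\|^2+2\big).$$

Now $\langle u,\psi\rangle=\langle\zeta,A^LC^{-1/2}\psi\rangle$. By (F2), the last indicator has expectation at most $11/12$ for each fixed $x$. Also $\mathbb E\|A^L\zeta\|^2=\operatorname{tr}A^{2L}$. The inequality $\lambda^{2L}\le\lambda^{2L+1}/\Lambda+\Lambda^{2L}$, valid for all $\lambda\ge0$, gives
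$$\operatorname{tr}A^{2L}\le\Phi_s/\Lambda+(t+1)\Lambda^{2L}.$$
Substituting these bounds into (3),
$$\mathbb E_\zeta\Phi_{s+1}\le\frac{23}{24}\Phi_s+\frac{t+3}{24}\Lambda^{2L+1}.$$

Initially $\Phi_0\le(\operatorname{tr}A_0)^{2L+1}\le2^{15L^2}$, while $(23/24)^n\le2^{-15L^2}$. Hence $\mathbb E\Phi_n\le(t+4)\Lambda^{2L+1}$. By Markov's inequality,
$$\mathbb P(\|A_n\|>2\Lambda)\le\frac{t+4}{2^{2L+1}}\le2^{-L}\le\varepsilon.\qquad∎$$

If $Q(\mathcal A_n)\le\varepsilon$, Bob announces this, and the server predicts positive exactly on $\mathcal A_n$. Both errors are then at most $\varepsilon$. Otherwise the parties continue.

### C.2 Second Stage: Matching the Means

Let $g_Q=\mathbf 1_{\mathcal A_n}/Q(\mathcal A_n)$, so that $\mathbb E_Qg_Q=1$ and $\mathbb E_Qg_Q^2\le1/\varepsilon$. Bob computes $\nu=\mathbb E_Q[g_Q\psi]$ and posts $\hat\nu$ with $\|\hat\nu-\nu\|\le1$. This takes $O(tL)$ bits.

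By Jensen's inequality, $\nu\nu^\top\preceq G_n/\varepsilon$. On the event of Lemma 3, this gives $\nu^\top C^{-1}\nu\le2\Lambda/\varepsilon$. Since $C\succeq\mathbf I$,
$$\hat\nu^\top C^{-1}\hat\nu\le4\Lambda/\varepsilon+2\le\Xi.\tag{4}$$
Alice aborts if $\hat\nu^\top C^{-1}\hat\nu>\Xi$. Otherwise she defines the signed weight $g_P(x)=\langle C^{-1}\hat\nu,\psi(x)\rangle$. Put
$$\delta=\mathbb E_P[g_P\,x]-\mathbb E_Q[g_Q\,x]\in\mathbb R^N.$$

**Lemma 4.** *If Alice does not abort, then $\mathbb E_Pg_P^2\le\Xi$, $\ \sum_{s=1}^t\delta_{i_s}^2\le4\Xi$, and $\delta_{i^*}\ge1/2$.*

*Proof.* Since $\mathbb E_P[\psi\psi^\top]=C-\mathbf I$, we have
$$\mathbb E_Pg_P^2\le\hat\nu^\top C^{-1}\hat\nu\le\Xi,\qquad\mathbb E_P[g_P\psi]=\hat\nu-C^{-1}\hat\nu.$$
Also $\|C^{-1}\hat\nu\|^2\le\Xi$. Hence
$$\big\|\mathbb E_P[g_P\psi]-\mathbb E_Q[g_Q\psi]\big\|\le1+\sqrt\Xi\le2\sqrt\Xi.$$
The last $t$ coordinates of this vector are the $\delta_{i_s}$, which gives the second claim.

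Its first coordinate is $4^L(\mathbb E_Pg_P-1)$. For $L\ge16$ we have $4\sqrt\Xi\le2200L\,2^L\le4^L$. Therefore $\mathbb E_Pg_P\ge1/2$. Finally, $\delta_{i^*}=\mathbb E_Pg_P$ by the assumption on $i^*$. ∎

The weights depend on the sampled coordinates, so we need a sampling bound that holds for all weights at once.

**Lemma 5.** *With probability at least $1-\varepsilon$ over $i_1,\dots,i_t$, the following holds. Whenever the second stage is reached and Alice does not abort,*
$$\|\delta\|^2\le V:=104\,L\,\Xi N/t=O(L^3\sqrt N/\varepsilon).$$

*Proof.* In the Hilbert space $L^2(P)\oplus L^2(Q)$, let $\chi_i=(x_i,x_i)$ and $g=(g_P,-g_Q)$. Then $\delta_i=\langle\chi_i,g\rangle$, $\|\chi_i\|^2\le2$ and $\|g\|^2\le2\Xi$.

Work on the span of the $\chi_i$, which has dimension at most $N$. Put
$$\Sigma=\frac1N\sum_i\chi_i\chi_i^\top,\qquad\hat\Sigma=\frac1t\sum_s\chi_{i_s}\chi_{i_s}^\top,\qquad\lambda=\frac{24L}{t}.$$
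We claim that $\Sigma\preceq2(\hat\Sigma+\lambda\mathbf I)$ with probability at least $1-\varepsilon$. This is immediate if $\lambda\ge1$. Otherwise apply (F3) to
$$Y_s=(\Sigma+\lambda\mathbf I)^{-1/2}(\chi_{i_s}\chi_{i_s}^\top+\lambda\mathbf I)(\Sigma+\lambda\mathbf I)^{-1/2}.$$
These have mean $\mathbf I$ and norm at most $3/\lambda$. The failure probability is at most $Ne^{-L}\le\varepsilon$, which proves the claim.

Evaluate the operator inequality at the projection of $g$ onto the span. By Lemma 4,
$$\frac{\|\delta\|^2}N\le2\left(\frac{4\Xi}t+\frac{48L\Xi}t\right)\le\frac{104L\Xi}{t}.\qquad∎$$

### C.3 Third Stage: Locating the Target

Draw $R=\lceil1024VL\rceil$ fresh shared sign vectors $\xi_1,\dots,\xi_R\in\{\pm1\}^N$. Alice posts each $\langle\xi_l,\mathbb E_P[g_Px]\rangle$ to accuracy $1/16$. These numbers have magnitude at most $N\sqrt\Xi$, so each takes $O(L)$ bits. Bob subtracts his own term and obtains $c_l$ with $|c_l-\langle\xi_l,\delta\rangle|\le1/16$. He forms
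$$\hat\delta_i=\frac1R\sum_l\xi_{l,i}\,c_l.$$

Apart from rounding, the error $\hat\delta_i-\delta_i$ equals $\frac1R\sum_l\sum_{j\ne i}\xi_{l,i}\xi_{l,j}\delta_j$. For fixed $i$, the products $\xi_{l,i}\xi_{l,j}$ are independent uniform signs. Suppose $\|\delta\|^2\le V$. Hoeffding's inequality and a union bound then give $\|\hat\delta-\delta\|_\infty\le1/8$, except with probability $2Ne^{-R/(512V)}\le\varepsilon$.

On this event, the list $\{i:\hat\delta_i\ge3/8\}$ contains $i^*$. Each of its members has $\delta_i\ge1/4$, so it has at most $16V$ members. Bob aborts if the list is longer. Otherwise he posts those members that equal $0$ almost surely under $Q$. Alice posts one of them that equals $1$ almost surely under $P$, and aborts if there is none. The server outputs the corresponding hypothesis, which has zero error.

This stage costs $O(VL^2)=O(L^5\sqrt N/\varepsilon)$ bits. The total probability of an abort is at most $3\varepsilon$, and in that case the output is arbitrary. Without an abort, both errors are at most $\varepsilon$. This proves Proposition 1. ∎

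### C.4 Arbitrary Clients

Let $P_k$ and $Q_k$ be the laws of client $k$'s positive and negative examples, omitting any class of mass zero. Run Proposition 1 in parallel on all pairs $(P_k,Q_{k'})$, with $\varepsilon=\epsilon/(4K)$. Call the outputs $\varphi_{k,k'}$. Predict positive if and only if there is a $k$ such that $\varphi_{k,k'}$ is positive for every $k'$.

An error on $P_k$ requires $\varphi_{k,k'}$ to err for some $k'$. An error on $Q_{k'}$ requires $\varphi_{k,k'}$ to err for some $k$. So the expected error on each component is at most $4K\varepsilon=\epsilon$. The same holds for $\mathcal D$, which is a mixture of these components. There are at most $K^2$ runs, which gives the stated cost. ∎

## D Proofs of the FedAvg Guarantees

If $\mathbf w$ is aligned with $\mathbf p$, its component orthogonal to $\mathbf p$ has norm at most $\sqrt{0.19}<0.44$. We use this in both proofs.

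### D.1 Proof of Theorem 3

A filter in the unit ball fires on at most one of the $2N$ patches. Indeed, firing on distinct $\mathbf p,\mathbf p'$ would give $3/2<\|\mathbf p+\mathbf p'\|\le\sqrt{2+2/8}=3/2$. In particular, $0\le F_j\le1/4$.

Let $\mathcal G$ be the set of weights in which each $\mathbf w_j$ is aligned with $j\boldsymbol\mu$. This set is convex. On it, $yf\ge\gamma$ for every example, so local SGD never leaves it.

*Outside $\mathcal G$, misfit examples have probability at least $1/(2q^4)$.* Suppose first that they have probability zero. Then $F_j\ge\gamma$ almost surely on class $j$. So $\mathbf w_j$ is aligned with a patch $\mathbf p$ that is almost surely present in class $j$.

If $\mathbf p$ were a background patch, it would also occur in class $-j$ with positive probability, because its two levels differ by at most one and $q\ge2$. Such an example would have $yf\le1/4-\gamma<\gamma$, a contradiction. Hence $\mathbf p=j\boldsymbol\mu$ for both $j$, and the weights lie in $\mathcal G$.

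So the misfit probability is positive outside $\mathcal G$. Being misfit depends only on $y$ and at most two signs. Given $y$, each value of a sign has probability zero or at least $p_1\ge q^{-2}$. This proves the claim.

*A misfit step enters $\mathcal G$ with probability at least $e^{-16d}$.* Before noise is added, the updated filter has norm at most $2$. The ball of radius $0.05$ around $0.95j\boldsymbol\mu$ consists of filters aligned with $j\boldsymbol\mu$. It contains a cube of side $0.1/\sqrt d$. On that cube, the density of the noisy update is at least $(d/2\pi)^{d/2}e^{-9d/2}$. Each filter therefore lands there independently with probability at least
$$\big(0.1\,e^{-9/2}/\sqrt{2\pi}\big)^d\ge e^{-8d}.$$

Thus a client is outside $\mathcal G$ after $\tau$ steps with probability at most $\exp(-\tau e^{-16d}/(2q^4))\le\delta/K$. If all clients are in $\mathcal G$, so is their average.

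After rounding, $\mathbf w_j$ has inner product at least $0.85$ with $j\boldsymbol\mu$. Its inner product with any other patch is at most $1/8+0.44+0.05<3/4$. The test error is therefore zero. ∎

### D.2 Proof of Theorem 4

Let $z_{j,r}=\langle\mathbf w_{j,r},\mathbf p_r\rangle-3/4$, and let $r_j$ be the index with $\mathbf p_{r_j}=j\boldsymbol\mu$. Define $z^*_{j,r_j}=1/4$, and let all other coordinates of $z^*$ be zero. Initially $z_{j,r}\in[\gamma,1/4]$, so $\|z-z^*\|^2\le m/8$.

Put $\kappa=1/(100T)$. We show by induction that every global or local model in round $t<T$ satisfies:

- **(i)** the component of $\mathbf w_{j,r}$ orthogonal to $\mathbf p_r$ has norm at most $0.44+t\kappa$;
- **(ii)** $z_{j,r}\ge-\eta-t\kappa$ for all $j,r$, and $z_{j,r_j}\ge\gamma-t\kappa$;
- **(iii)** $\|z-z^*\|\le\sqrt{m/8}+t\kappa$.

These hold at initialization. They imply $0<\langle\mathbf w_{j,r},\mathbf p_r\rangle\le1.1\sqrt m$. By Condition 1, the inner product of $\mathbf w_{j,r}$ with any other patch is at most $1.1/8+0.45<3/4$. Hence, with $\chi_r(\mathbf x)$ indicating that $\mathbf p_r$ occurs in $\mathbf x$,
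$$f=\sum_{j,r}j\,\sigma(z_{j,r})\,\chi_r(\mathbf x).$$
A local step moves each filter only along $\mathbf p_r$, which preserves (i). In the coordinates $z$, the step is
$$z'=z+\eta\,\mathbb E_{\mathcal D_k}\big[\mathbf 1\{yf<\gamma\}\,y\nabla_zf\big].$$
A coordinate moves only while it is positive, and by at most $\eta$. Since $\chi_{r_j}=\mathbf 1\{y=j\}$, the coordinate $z_{j,r_j}$ cannot decrease. This preserves (ii).

Both coordinates $z_{j,r_j}$ are positive, and exactly $m/2$ of the patches $\mathbf p_r$ occur in each image. Therefore
$$y\langle\nabla_zf,z-z^*\rangle=yf-\tfrac14,\qquad\|\nabla_zf\|^2\le m.$$
Let $\rho_k$ be the client's current misfit probability. Using $1/4-\gamma=1/10$ and $\eta\le1/(10m)$,
$$\|z'-z^*\|^2\le\|z-z^*\|^2-\frac{\eta\rho_k}5+\eta^2m\rho_k^2\le\|z-z^*\|^2-\frac{\eta\rho_k}{10}.\tag{5}$$
This preserves (iii). All three conditions are convex, so averaging preserves them. Rounding weakens each by at most $\kappa$. This completes the induction.

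At the first local step of round $t$, the average of $\rho_k$ over clients is at least $L^{0-1}_{\mathcal D}(\mathbf W^{(t)})$. By (5), convexity of the squared norm, and (iii),
$$\|z^{(t+1)}-z^*\|^2\le\|z^{(t)}-z^*\|^2-\frac\eta{10}L^{0-1}_{\mathcal D}(\mathbf W^{(t)})+2\kappa\big(\sqrt{m/8}+0.01\big).$$
Summing over $t<T$ gives
$$\frac\eta{10}\sum_{t<T}L^{0-1}_{\mathcal D}(\mathbf W^{(t)})\le\frac m8+0.02\big(\sqrt{m/8}+0.01\big)\le\frac m5.\qquad∎$$

## E Proof of Corollary 1

*Upper bounds.* Divide the class into $2^S$ groups of size $M$, and let pre-training name the target's group. In the IID case, one client names a zero-error member of that group with $\log_2M$ bits. In the heterogeneous case, apply Theorem 2 to the group.

*Heterogeneous lower bound.* Use the class $\{\mathbf x\mapsto s_i:i\in[N]\}$, with $\boldsymbol\mu=\mathbf v_{i^*}$ and $i^*$ uniform. Any $S$-bit variable $Z$ satisfies
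$$\mathbb E\max_i\mathbb P(i^*=i\mid Z)=\sum_z\max_i\mathbb P(i^*=i,Z=z)\le2^S/N=1/M.$$
By Theorem 1, expected error at most $1/4$ requires $B+2\ge\sqrt M/52^2$.

*IID lower bound.* Let $x$ be uniform on $\{\pm1\}^N$, and let $y=x_{i^*}$ with $i^*$ uniform. For fixed randomness, the server has at most $2^{B+S}$ possible outputs. By Bessel's inequality, each output $\varphi$ satisfies $\sum_i(\mathbb E[\varphi(x)x_i])^2\le1$. So the expected squared correlation between the output and the target is at most $2^{B+S}/N$. Expected error at most $1/4$ means expected correlation at least $1/2$. Hence $2^{B+S}\ge N/4$, which gives $B\ge\log_2M-2$. ∎
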